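# The Approximability of Coupon Design in Online Advertising Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller can raise the revenue of a second-price auction by giving coupons to selected bidders. Shen, Tang, Wang, Xu and Yang proved that finding the best coupons for a data set of bids is NP-complete. This paper studies how well the best coupons can be approximated.

First, we prove that it is NP-hard to tell whether coupons can raise revenue by a fraction $1/e-\varepsilon$ or cannot raise it at all. This rules out every approximation ratio above $e/(e+1)\approx0.731$. Under the Unique Games Conjecture we also rule out $0.705$. Second, we give a $(\sqrt2-1-\varepsilon)$-approximation for all data sets, and show that $e/(e+1)$ is the exact threshold in markets with a competitive fringe. Finally, when coupons are linear functions of features, we show that no positive ratio is achievable unless P = NP.

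## KEYWORDS

Coupon; Second-price auction; Approximation algorithm; Hardness of approximation

## 1 INTRODUCTION

Online advertisements are commonly sold by second-price auctions, which earn little when one advertiser values a slot far more than the others. Coupons are a remedy. An advertiser who is promised a discount bids higher, and this raises the payment of a stronger competitor. The risk is that the coupon holder wins and the discount must be honored.

Shen et al. [17] formulated the choice of coupons as revenue maximization over past auctions. Their Theorem 4.1 states that the problem is NP-complete even without features, and they propose heuristics for it. The relative revenue gap in their reduction vanishes as the instance grows. Their theorem therefore leaves open both an approximation scheme and the absence of any constant-factor algorithm. We know of no later work that excludes either possibility.

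This paper excludes both. Its contributions are as follows.

- It is NP-hard to distinguish data sets on which coupons raise revenue by a fraction $1/e-\varepsilon$ from those on which offering no coupons is exactly optimal (Theorem 4.3). So even when a 36% increase is available, finding any increase is NP-hard.
- Under the Unique Games Conjecture (UGC), every approximation ratio above $0.7043$ is NP-hard to achieve (Theorem 4.5).
- In markets where a few leaders face a competitive fringe, the ratio $e/(e+1)$ is achievable, and no larger constant is unless P = NP (Theorem 4.6).
- Every data set admits a deterministic polynomial-time $(\sqrt2-1-\varepsilon)$-approximation (Theorem 4.7).
- With linear predictors and three bidders, it is NP-hard to decide whether positive revenue is possible (Theorem 5.1).

We do not determine the exact threshold for unrestricted data sets.

### 1.1 Additional related works

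Shen et al. [18] extend coupon design to VCG auctions, and Golrezaei et al. [11] study multiplicative boosts. The closest approximation results concern personalized reserve prices. Roughgarden and Wang [16] prove APX-hardness and a ratio of $1/2$, which Derakhshan et al. [7] improve to $0.684$. These results do not apply directly to coupons, since lowering the coupon of a losing bidder can lower the winner's payment. Our upper bound on the optimum in Section 4.4 is nevertheless modeled on [16].

Several tools come from earlier work. Scaling all prices at random and differentiating the buyer's utility is due to Chawla et al. [5], who build on Briest et al. [4]. The constant $e/(e+1)$ arises from a similar equal-revenue calculation for lookahead auctions [6] and shrinking markets [8]. Geometrically spaced values are standard in hardness proofs for pricing [3]. Lemma 4.2 is a form of the hardness of agnostically learning monomials [9], proved here with a test in the style of [10]. Lemma 4.4 adapts the subcube test of Bansal and Khot [2].

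## 2 PRELIMINARIES

### 2.1 Second-price auction with coupons

We use the model of [17]. There are $n\ge2$ bidders. Bidder $i$ has a value $v_i\ge0$ and a coupon $c_i\ge0$, and uses the dominant strategy of bidding $v_i+c_i$. The highest bid wins, with ties going to the smallest coupon. The winner pays the second-highest bid minus her own coupon. This payment may be negative.

It is convenient to replace coupons by *prices* $r_i=\max_jc_j-c_i$. The *score* of bidder $i$ is $v_i-r_i$, and $U_1\ge U_2$ denote the two highest scores. The winner $i^*$ has the highest score, with ties going to the highest price, and

$$Rev(\boldsymbol v;\boldsymbol r)=r_{i^*}+U_2. \tag{1}$$

Adding a constant to all prices changes nothing, and any price vector is implemented by the coupons $c_i=\max_jr_j-r_i$. We call $\boldsymbol r$ *normalized* if $\min_ir_i=0$.

### 2.2 Problem formulation

A data set consists of rational profiles $\boldsymbol v^1,\dots,\boldsymbol v^T$ with rational weights $\mu_t>0$. In the no-feature case we maximize

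$$Rev(\boldsymbol r)=\sum_t\mu_t\,Rev(\boldsymbol v^t;\boldsymbol r),$$

and $OPT$ denotes the maximum. The revenue without coupons is $Rev(\boldsymbol 0)$. A bidder is *idle* if her value is always zero.

The weights in our reductions can be scaled to polynomially bounded integers. By repeating auctions, all hardness results therefore hold for the unweighted objective of [17].

### 2.3 Label Cover

A Label Cover instance is a biregular bipartite graph with sides $A$ and $B$, with a map $\pi_{uw}:[R]\to[R']$ on each edge $(u,w)\in A\times B$. A labeling $\chi$ satisfies the edge if $\pi_{uw}(\chi(u))=\chi(w)$. The value of the instance is the largest fraction of edges satisfied by one labeling.

For every $\zeta>0$ there are $R,R'$ for which it is NP-hard to distinguish value $1$ from value at most $\zeta$ [1, 15]. The UGC [12, 13] asserts the same for value at least $1-\zeta$ against value at most $\zeta$, with all maps bijective. A proof of the UGC was announced by OpenAI in 2026 (see [19]). We keep it as an explicit hypothesis and use it only in Section 4.2.

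A random *$k$-star* consists of a uniform $w\in B$ and $k$ independent uniform edges $(u_1,w),\dots,(u_k,w)$. We write $\pi_i$ for their maps.

## 3 THEORETICAL ANALYSIS

This section collects three properties of the revenue function.

**Proposition 3.1.** *Let $\boldsymbol r$ be normalized. Then $r_{i^*}\le v_{i^*}$ and*

$$Rev(\boldsymbol v;\boldsymbol r)\le\min\Big\{v_{i^*},\ r_{i^*}+\max_{j\ne i^*}v_j\Big\}.$$

*If two bidders have price zero, then $Rev(\boldsymbol v;\boldsymbol r)\ge r_{i^*}\ge0$.*

*Proof.* A bidder with price zero has a nonnegative score. So $U_1\ge0$, and two such bidders give $U_2\ge0$. Also $U_2\le v_{i^*}-r_{i^*}$ and $U_2\le\max_{j\ne i^*}v_j$. Substitute these into (1). □

**Proposition 3.2.** *Let $\boldsymbol r(\xi)$ be a rational affine function of $\xi\in[0,1]^d$. Then $Rev(\boldsymbol r(\xi))$ attains its maximum, and for fixed $d$ a maximizer can be found in polynomial time.*

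*Proof.* Fix $\xi$, and let $i_t$ and $j_t$ be the winner and runner-up of auction $t$. Consider the polytope of points of the cube at which $i_t$ has a highest score in auction $t$, for every $t$. By the tie rule, the revenue on this polytope is at least the affine function $\sum_t\mu_t(r_{i_t}+v^t_{j_t}-r_{j_t})$, with equality at $\xi$. Hence some vertex is at least as good as $\xi$.

Every such vertex is determined by $d$ hyperplanes, each a facet of the cube or a tie between two scores. We can try all $(Tn^2+2d)^d$ choices. □

Let $\bar v$ be one plus the largest value in the data. Capping normalized prices at $\bar v$ changes no winner and does not lower $U_2$. So there is a normalized optimum $\boldsymbol r^*\in[0,\bar v]^n$.

**Proposition 3.3.** *Let $\boldsymbol r\ge\boldsymbol0$, and let $U_1(\theta),U_2(\theta)$ be the two highest scores under $\theta\boldsymbol r$. Both functions are continuous, piecewise linear and nonincreasing. For all but finitely many $\theta>0$,*

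$$Rev(\boldsymbol v;\theta\boldsymbol r)=U_2(\theta)-\theta U_1'(\theta).$$

*Proof.* Each score is a line of slope $-r_i\le0$. Where $U_1$ is differentiable, the winner's line touches it from below, so $U_1'(\theta)=-r_{i^*}$. Now apply (1). □

## 4 THE NO-FEATURE CASE

We begin with the hardness results and then give the two algorithms. Throughout, $\eta>0$ is a small constant and $1/\eta$ is an integer.

### 4.1 Hardness results

Both reductions use the following gadget. Fix a large integer $K$. A *contest* has a size $W\in[1,3]$, a scale $a>0$, one *leader*, and at least two other bidders called *rivals*. It consists of $K$ auctions, each of weight $1/(Ka)$. In auction $j$ the leader has value $Wa$ and each rival has value $(W-g_j)a$, where

$$g_j=\min\{W,K/j\}.$$

All other values are zero. Without coupons the contest earns

$$s=W-\frac1K\sum_jg_j\in[0,W-1],\qquad s\to W-1-\ln W\ \text{ as }K\to\infty. \tag{2}$$

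**Lemma 4.1.** *Let $\boldsymbol r$ be normalized. Let $p$ be the leader's price, $q$ the lowest price of a rival, and $\Pi$ the revenue of the contest.*

- *(a) $\Pi\le W$ and $\Pi\le s+p/a$.*
- *(b) $\Pi\le s+1+q/a$.*
- *(c) If $p>Wa$, then $\Pi\le s\cdot\mathbf 1[q\le Wa]$.*
- *(d) If $p=Wa\le q$ and two bidders have price zero, then $\Pi=W$.*
- *(e) If two rivals have price at most $q'$, then $\Pi\ge s-q'/a$.*

*Proof.* Suppose the leader wins a fraction $f$ of the auctions. Proposition 3.1 gives $\Pi\le W$ and $\Pi\le s+fp/a$, which proves (a).

The leader wins auction $j$ only if $K/j\ge g_j\ge(p-q)/a$. Hence $f(p-q)/a\le1$, which proves (b).

In (c) the leader cannot win. If also $q>Wa$, no bidder with a positive value can win.

In (d) the highest score is zero, and the leader wins by the tie rule and pays $Wa$. In (e) auction $j$ has $U_2\ge(W-g_j)a-q'$. □

A single rival with a low price thus caps the revenue near $W-\ln W$, while $W$ is attainable if there is none. We next make it hard to decide which bidders should have low prices. For a list $\mathcal F$ of sets, let $h_{\mathcal F}(X)$ be the fraction of its members that meet $X$.

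**Lemma 4.2.** *Given lists $\mathcal C,\mathcal J$ of nonempty subsets of a set $\Omega$, it is NP-hard to distinguish the following cases.*

- *Yes: some $X\subseteq\Omega$ has $h_{\mathcal C}(X)=1$ and $h_{\mathcal J}(X)\le\eta$.*
- *No: every $X\subseteq\Omega$ has $h_{\mathcal C}(X)\le h_{\mathcal J}(X)+\eta$.*

*Proof.* Let $k=2/\eta$ and choose $D$ with $(1-k^{-2})^D\le\eta/2$. Take a Label Cover instance with $\zeta=\eta/(2k^2D^2)$, and put $\Omega=A\times[R]$. Draw a $k$-star and let $E_{i\beta}=\{(u_i,\alpha):\pi_i(\alpha)=\beta\}$. Form two random sets, making all choices independently.

- To form $C$, choose a uniform $i\in[k]$ for each $\beta\in[R']$, and include $E_{i\beta}$.
- To form $J$, include $\bigcup_iE_{i\beta}$ with probability $1/k$ for each $\beta$. Then include $(u_i,\alpha)$ with probability $k^{-2}$ for each pair $(i,\alpha)$.

The lists $\mathcal C,\mathcal J$ enumerate the polynomially many outcomes, with multiplicities proportional to their probabilities.

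Suppose $\chi$ satisfies all edges, and let $X=\{(u,\chi(u)):u\in A\}$. The choice made for $\beta=\chi(w)$ ensures that $C$ meets $X$. The set $J$ meets $X$ with probability at most $1/k+k\cdot k^{-2}=\eta$.

Now suppose the value is at most $\zeta$. Fix $X$ and let $X_u=\{\alpha:(u,\alpha)\in X\}$. Condition on the star and consider three cases.

1. Some $|X_{u_i}|$ exceeds $D$. Then $J$ meets $X$ with probability at least $1-\eta/2$.
2. The sets $\pi_i(X_{u_i})$ are pairwise disjoint, with $m$ elements in total. Then $C$ misses $X$ with probability exactly $(1-1/k)^m$, and $J$ misses $X$ with at most this probability.
3. Otherwise, for some $i\ne j$, the sets $X_{u_i},X_{u_j}$ have size at most $D$ and their projections intersect.

To bound the probability of case 3, label each $u$ by a random element of $X_u$. Independently, label each $w$ by projecting a random element of $X_{u'}$ for a random neighbor $u'$. Use arbitrary labels when these sets are empty. If the event in case 3 has probability $\nu$ for a fixed pair $i\ne j$, this labeling satisfies at least a $\nu/D^2$ fraction of the edges in expectation. So case 3 has probability at most $k^2D^2\zeta=\eta/2$, and the No condition follows.

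Finally, add one new element to every set in both lists. This makes the sets nonempty and preserves both conditions. □

**Theorem 4.3.** *For every $\varepsilon\in(0,1/e)$, it is NP-hard to distinguish, among data sets with $Rev(\boldsymbol0)>0$, between*

$$OPT\ge(1+1/e-\varepsilon)\,Rev(\boldsymbol0)\qquad\text{and}\qquad OPT=Rev(\boldsymbol0).$$

*In particular, every constant approximation ratio above $e/(e+1)$ is NP-hard to achieve.*

*Proof.* Put $\kappa=W-s-1$. By (2), a rational $W$ close to $e$ and a large $K$ give $\kappa/W\ge1/e-\varepsilon/2$. Note that $0<\kappa\le2$. Let $L=1/\eta$, $a=2^L$ and $b=1+3\eta\le2$.

Take an instance from Lemma 4.2. Create two bidders for each element of $\Omega$, and two idle bidders.

*Step 1: one block.* A block has its own new leader and two kinds of auctions.

- For each $J\in\mathcal J$, there is a contest of size $W$ and scale $a$ whose rivals are the bidders of $J$. Its weights are divided by $|\mathcal J|$.
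- For each $C\in\mathcal C$, there is an auction of weight $\kappa/|\mathcal C|$. The bidders of $C$ have value $1$ and all others have value $0$.

Without coupons the block earns $s+\kappa=W-1$.

In the Yes case, give price $0$ to the idle bidders and the bidders of $X$, and price $Wa$ to everyone else. No auction has negative revenue, and each auction of the second kind earns $1$. By Lemma 4.1(d), the block earns at least

$$(1-\eta)W+\kappa\ge W+\kappa-3\eta. \tag{3}$$

In the No case, fix any normalized prices, and let $p$ be the leader's price. Let $X$ contain the elements that have a bidder with price at most $1$. If $C$ misses $X$, its auction earns at most $0$. By Lemma 4.1(a) and (b), the block earns at most

$$h_{\mathcal J}(X)\Big(s+1+\frac1a\Big)+\big(1-h_{\mathcal J}(X)\big)W+\kappa h_{\mathcal C}(X)\le W+\frac1a+\kappa\eta\le W+3\eta. \tag{4}$$

It also earns at most $W-1+p/a$. Define the *gain* of a set of auctions as its revenue minus its revenue without coupons. Then

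$$\text{the gain of a block is at most }\min\{b,\ p/a\}. \tag{5}$$

*Step 2: cancelling this gain.* A *tie at $y$* is an auction in which two bidders have value $y$ and all others have value $0$. If the two bidders have normalized prices $p\le p'$, the tie earns at most

$$p\,\mathbf1[p\le y]+(y-p')^+\le y. \tag{6}$$

Indeed, either the winner has value $0$, or the winner has price $p\le y$ and $U_2\le(y-p')^+$. So a tie never has positive gain.

The full instance has $L$ blocks with leaders $1,\dots,L$. The blocks share all other bidders. Add one more bidder $o$, let $n$ be the total number of bidders, and put $\sigma=2/(n-1)$. Add the following ties.

- For each $\ell\in[L]$, add a tie at $2^\ell$ between $o$ and leader $\ell$, of weight $b/2^\ell$.
- For each bidder $j\ne o$, add ties at $\sigma$ and at $2\sigma$ between $o$ and $j$, each of weight $3$. We call these the *guards*.

Then $Rev(\boldsymbol0)=L(W-1+b)+18=L(W+21\eta)$. In the Yes case the ties earn at least $0$, so (3) gives $OPT\ge L(W+\kappa-3\eta)$. For small $\eta$ the ratio is at least $1+1/e-\varepsilon$.

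*Step 3: in the No case, no prices have positive gain.* Fix normalized prices and write $q=r_o$. Consider block $\ell$ together with its tie, and write $p=r_\ell$ and $y=2^\ell$. We apply (5) and (6).

- If $p>y$, the joint gain is at most $b+\frac by\big(q\mathbf1[q\le y]-y\big)=\frac{bq}y\mathbf1[q\le y]$.
- If $p\le\min\{q,y\}$, it is at most $p/a\le\min\{q,y\}/a$.
- If $q<p\le y$, it is at most $p/a-\frac by(p-q)\le q/a=\min\{q,y\}/a$, because $b/y\ge1/a$.

The total gain outside the guards is therefore at most

$$\sum_{\ell=1}^L\left(\frac{bq}{2^\ell}\mathbf1[q\le2^\ell]+\frac{\min\{q,2^\ell\}}{2^L}\right)\le(b+1)\min\{q,2\}\le3\min\{q,2\}.$$

It remains to show that the guards lose at least this much. If $q=0$, there is nothing to prove. If $0<q\le2\sigma$, some $j\ne o$ has price $0$, and its guard at $2\sigma$ loses at least $3q$. If $q>2\sigma$, the two guards of any $j$ earn at most

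$$3r_j\big(\mathbf1[r_j\le\sigma]+\mathbf1[r_j\le2\sigma]\big)\le6\sigma,$$

against $9\sigma$ without coupons. The guards then lose at least $3\sigma(n-1)=6$ in total. Hence $OPT=Rev(\boldsymbol0)$. □

The experiments of [17] measure the relative increase $Rev(\boldsymbol r)/Rev(\boldsymbol0)-1$. By Theorem 4.3, this quantity cannot be approximated within any positive factor unless P = NP.

### 4.2 Hardness under the Unique Games Conjecture

A larger gap is possible when the same bidders act as both leaders and rivals. We first prove the set problem that this requires.

Draw a uniform $x\in\{\pm1\}^R$ and a set $S$ that contains each coordinate independently with probability $\eta$. Let $Q(x,S)$ be the subcube of points that agree with $x$ outside $S$. For a function $g$ with Fourier coefficients $\hat g(I)$, the influence of coordinate $\beta$ is $\sum_{I\ni\beta}\hat g(I)^2$. We use the "It Ain't Over Till It's Over" theorem of Mossel et al. [14]:

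> For every $\eta\in(0,1)$ there are $\delta,\tau>0$, independent of $R$, with the following property. If $g:\{\pm1\}^R\to[0,1]$ has mean at least $\eta$ and all influences at most $\tau$, then with probability at least $1-\eta$ its mean on $Q(x,S)$ is at least $\delta$.

**Lemma 4.4.** *Assume the UGC. Consider a list of triples $(z,J^+,J^-)$, where $J^\pm$ are nonempty subsets of $\Omega$ and $z\in J^+$. Suppose that $J^+$ and $J^-$ have the same distribution for a uniformly random triple. It is NP-hard to distinguish the following cases.*

- *Yes: for some $X\subseteq\Omega$, each of the events $\{J^+\subseteq X,\ J^-\cap X=\emptyset\}$ and $\{J^-\subseteq X,\ J^+\cap X=\emptyset\}$ has probability at least $1/2-\eta$.*
- *No: every $X\subseteq\Omega$ has $\Pr[z\in X,\ J^-\cap X=\emptyset]\le4\eta$.*

*Proof.* Take $\delta,\tau$ as above. Choose $\gamma\in(0,1)$ with $4\gamma^2\le\eta^3\delta^2$, and $k$ with $(1-\delta/2)^k\le\eta$. Take a unique game with $\zeta\le\min\{\eta/k,\ \eta\gamma\tau^2/4\}$.

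Let $\Omega=A\times\{\pm1\}^R$ and write $(y\circ\pi)_\alpha=y_{\pi(\alpha)}$. Draw a $k$-star and $(x,S)$, and set

$$z=(u_1,x\circ\pi_1),\qquad J^\pm=\{(u_i,y\circ\pi_i):i\in[k],\ y\in Q(\pm x,S)\}.$$

The outcomes form a list of polynomial size. The sets $J^\pm$ have the same distribution because $x$ and $-x$ do.

Suppose $\chi$ satisfies at least a $1-\zeta$ fraction of the edges, and take $X=\{(u,y):y_{\chi(u)}=1\}$. With probability at least $1-2\eta$, all edges of the star are satisfied and $\chi(w)\notin S$. The independent sign $x_{\chi(w)}$ then decides which of the two Yes events occurs.

Now suppose the value is at most $\zeta$, and fix $X$. Define

$$f_u(y)=\mathbf1[(u,y)\in X],\qquad f_w(x)=\mathbb E_u\,f_u(x\circ\pi_{uw}),$$

where $u$ is a random neighbor of $w$. Obtain $g_u$ and $g_w$ by multiplying each Fourier coefficient by $(1-\gamma)^{|I|}$. This noise operator preserves the mean and the range $[0,1]$, and leaves total influence at most $1/\gamma$.

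Call $w$ *influential* if some coordinate $\beta$ has influence above $\tau$ on $g_w$. Influence is convex in the function. So for at least a $\tau/2$ fraction of the neighbors $u$, coordinate $\pi_{uw}^{-1}(\beta)$ has influence at least $\tau/2$ on $g_u$. Each $g_u$ has at most $2/(\gamma\tau)$ such coordinates. Label $w$ by $\beta$, and label each $u$ by a random such coordinate. In expectation this satisfies at least a $\gamma\tau^2/4$ fraction of the edges at each influential vertex. Hence at most an $\eta$ fraction of $B$ is influential.

Fix any other $w$. If $f_w$ has mean below $\eta$, then $\Pr[z\in X\mid w]<\eta$. Otherwise the quoted theorem applies to $g_w$. The mean of $f_w-g_w$ on a random subcube has second moment

$$\sum_I(1-\eta)^{|I|}\big(1-(1-\gamma)^{|I|}\big)^2\hat f_w(I)^2\le\gamma^2\max_{m\ge0}m^2(1-\eta)^m\le\frac{\gamma^2}{\eta^2}.$$

By Chebyshev's inequality, $f_w$ therefore has mean at least $\delta/2$ on $Q(-x,S)$ with probability at least $1-2\eta$. For such $(x,S)$, each edge of the star independently puts a point of $X$ into $J^-$ with probability at least $\delta/2$. So $\Pr[J^-\cap X=\emptyset\mid w]\le3\eta$. Adding the influential vertices gives the bound $4\eta$. □

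**Theorem 4.5.** *Let $\varphi=(1+\sqrt5)/2$. Under the UGC, it is NP-hard to achieve any constant approximation ratio above*

$$\frac1{1+\varphi^3e^{-\varphi}/2}=0.7042\ldots$$

*Proof.* We use contests of two rational sizes $W_1,W_2$, whose revenues without coupons are $s_1,s_2$. Let $L=1/\eta$ and $H=6/\eta$, so that $W_1/H\le\eta/2$.

Take an instance from Lemma 4.4. The bidders are the pairs in $\Omega\times[L+2]$ and two idle bidders. For each triple and each $\ell\in\{3,\dots,L+2\}$, bidder $(z,\ell)$ leads two contests.

- The *low* contest has size $W_1$, scale $H^\ell$ and rivals $J^-\times[\ell-1]$.
- The *high* contest has size $W_2$, scale $H^{L+3}$ and rivals $J^+\times[\ell-1]$.

Scale the weights so that total revenue is the average revenue of such a pair of contests.

*Yes case.* Give $(z,\ell)$ the price $W_1H^\ell$ if $z\in X$, and $W_2H^{L+3}$ otherwise. Give the idle bidders price $0$. By Lemma 4.1(d) and (e), a pair earns at least $W_1+s_2-\eta$ on the first Yes event and at least $W_2+s_1-\eta$ on the second. It always earns at least $0$. Hence

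$$OPT\ge\tfrac12(W_1+W_2+s_1+s_2)-O(\eta). \tag{7}$$

*No case.* Fix normalized prices and let $M=\max\{W_2,\ s_1+s_2+1\}$. Define the increasing sets

$$X_\ell=\{z:\ r_{(z,m)}\le W_1H^\ell\text{ for some }m\le\ell\}.$$

Let $I_\ell^\pm$ indicate that $J^\pm$ meets $X_\ell$. We claim that the pair led by $(z,\ell)$ earns at most

$$M+\eta+s_1(I^-_\ell-I^+_{\ell-1})+W_1\mathbf1[z\in X_\ell,\ I^-_{\ell-1}=0]. \tag{8}$$

First suppose the leader's price exceeds $W_1H^\ell$. The low contest earns at most $s_1I_\ell^-$ by Lemma 4.1(c). The high contest earns at most $W_2$, and at most $s_2+1+\eta/2$ if $I^+_{\ell-1}=1$. In both cases it earns at most $M+\eta-s_1I^+_{\ell-1}$, so (8) holds.

Otherwise $z\in X_\ell$, and the high contest earns at most $s_2+\eta/2$ by Lemma 4.1(a). If $I^-_{\ell-1}=1$, the low contest earns at most $s_1+1+\eta/2$, and (8) holds because $I_\ell^-=1$. If $I^-_{\ell-1}=0$, the low contest earns at most $W_1$, and (8) holds because $s_2\le M-s_1$.

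Write $h_\ell=\mathbb E I_\ell^+=\mathbb E I_\ell^-$. By the No condition, the last indicator in (8) has expectation at most $4\eta+h_\ell-h_{\ell-1}$. The differences $h_\ell-h_{\ell-1}$ telescope, so their average is at most $1/L=\eta$. Therefore $OPT\le M+O(\eta)$.

*Choice of sizes.* Let $W_1$ approach $\varphi^2$, let $W_2$ approach $e^\varphi/\varphi^2$, and let $K$ grow. In the limit, (2) gives $s_1=\varphi-2\ln\varphi=\ln W_2$, and so $M=W_2=s_1+s_2+1$. The main term of (7) becomes $W_2+\varphi/2$. Its ratio to $M$ is $1+\varphi^3e^{-\varphi}/2$. Taking $\eta$ small completes the proof. □

### 4.3 An optimal algorithm for markets with a competitive fringe

A *fringe market of width $d$* is a data set together with a partition of the bidders into a *fringe* and any number of groups of at most $d$ *leaders*. We require three conditions.

1. In each auction, the leaders with positive value belong to one group.
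2. In each auction, the two highest fringe values are equal.
3. Two fringe bidders are idle.

For example, each keyword may have a few large advertisers who face a common pool of small ones, with the platform's own ads as the idle bidders.

**Algorithm 1** Open or closed fringe

1. Form the *open* candidate by giving every fringe bidder price $0$.
2. Form the *closed* candidate by giving the two idle bidders price $0$ and the rest of the fringe price $\bar v$.
3. In each candidate, choose the leaders' prices in $[0,\bar v]$ optimally.
4. Return the candidate with larger revenue.

**Theorem 4.6.** *For every fixed $d\ge1$, Algorithm 1 is a polynomial-time $e/(e+1)$-approximation on fringe markets of width $d$. Achieving any larger constant ratio on these markets is NP-hard.*

*Proof.* A single block from the proof of Theorem 4.3 is a fringe market of width $1$. So (3) and (4) give the hardness claim.

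When two idle bidders have price $0$, the nonnegative price of a leader with value $0$ does not affect (1). Step 3 thus separates over the groups, and Proposition 3.2 solves each part in polynomial time.

Let $R_{\rm open}$ and $R_{\rm closed}$ be the revenues of the two candidates. Let $P$ be the weighted sum of the winners' prices under $\boldsymbol r^*$, taken over the auctions that a leader wins.

Close the fringe and keep the leaders' prices from $\boldsymbol r^*$. A leader who won under $\boldsymbol r^*$ has a nonnegative score, which is still a highest score. The tie rule and Proposition 3.1 give $R_{\rm closed}\ge P$.

Next open the fringe and give each leader $i$ the price $\theta r_i^*$, where $\theta$ has density $1/\theta$ on $[1/e,1]$. By Proposition 3.3, the expected revenue of an auction is at least

$$U_1(1/e)-U_1(1)+U_2(1). \tag{9}$$

Let $i$ be the winner of this auction under $\boldsymbol r^*$, let $\Pi^*$ be her payment, and let $f$ be the highest fringe value. Condition 2 gives $U_2(1)\ge f$. There are three cases.

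- Bidder $i$ is in the fringe. Then (9) is at least $f\ge\Pi^*$.
- Bidder $i$ is a leader and $v_i-r_i^*<f$. Then $U_1(1)=U_2(1)=f$, so (9) is at least $v_i-r_i^*/e\ge\Pi^*-r_i^*/e$.
- Bidder $i$ is a leader and $v_i-r_i^*\ge f$. Then $U_1(1)=v_i-r_i^*$. No score is lower than under $\boldsymbol r^*$, so $U_2(1)\ge\Pi^*-r_i^*$. Again (9) is at least $\Pi^*-r_i^*/e$.

Summing gives $R_{\rm open}\ge OPT-P/e$. Hence

$$(1+1/e)\max\{R_{\rm open},R_{\rm closed}\}\ge R_{\rm open}+R_{\rm closed}/e\ge OPT.\qquad\square$$

### 4.4 An algorithm for arbitrary markets

Let $v^t_{[1]}\ge v^t_{[2]}$ be the two highest values in auction $t$, and let $i_t$ be a bidder with the highest value. Define

$$\Gamma_i(p)=\sum_{t:\ i_t=i,\ v^t_{[1]}\ge p}\mu_t\min\big\{p,\ v^t_{[1]}-v^t_{[2]}\big\}.$$

The maximum over $p\ge0$ is attained at $0$ or at some $v^t_{[1]}$, since raising $p$ to the next such value loses no term.

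**Algorithm 2** Scaled individual prices

1. For each bidder $i$, choose $r_i\ge0$ to maximize $\Gamma_i$.
2. Reset to $0$ the prices of two bidders with the smallest maxima.
3. Return the best vector $\theta\boldsymbol r$ with $\theta\in[0,1]$, using Proposition 3.2.

**Theorem 4.7.** *Algorithm 2 runs in polynomial time and earns at least $(\sqrt2-1)(1-2/n)\,OPT$. Consequently, for every fixed $\varepsilon>0$, coupon design has a deterministic polynomial-time $(\sqrt2-1-\varepsilon)$-approximation.*

*Proof.* Apply Proposition 3.1 to $\boldsymbol r^*$. If $i_t$ loses auction $t$, the payment is at most $v^t_{[2]}$. If $i_t$ wins, then $r^*_{i_t}\le v^t_{[1]}$ and the payment is at most $\min\{v^t_{[1]},\,v^t_{[2]}+r^*_{i_t}\}$. Thus

$$OPT\le Rev(\boldsymbol0)+\sum_i\max_p\Gamma_i(p). \tag{10}$$

Let $\lambda=\sqrt2-1$, which satisfies $(1-\lambda^2)/2=\lambda$. Draw $\theta$ with an atom of mass $\lambda$ at $0$ and density $1$ on $[\lambda,1]$. Fix an auction with top bidder $i$. Write $p=r_i$, and let $E$ be the auction's expected revenue under $\theta\boldsymbol r$. Two prices are zero, so revenue is never negative and $E\ge\lambda v_{[2]}$.

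Suppose now that $p\le v_{[1]}$. Put $u(\theta)=v_{[1]}-\theta p$ and $y=\max_{j\ne i}(v_j-r_j)$. Then $u(1)\ge0$ and $0\le y\le v_{[2]}$. For $\theta\le1$ we have

$$U_1(\theta)\ge u(\theta),\qquad U_1(\theta)+U_2(\theta)\ge u(\theta)+y,\qquad U_1(1)=\max\{u(1),y\}.$$

Direct integration gives $\lambda u(\lambda)+\int_\lambda^1u(\theta)\,d\theta=u(1)+\lambda p$. By Proposition 3.3 and integration by parts,

$$\begin{aligned}
E&=\lambda v_{[2]}+\lambda U_1(\lambda)-U_1(1)+\int_\lambda^1\big(U_1(\theta)+U_2(\theta)\big)\,d\theta\\
&\ge\lambda v_{[2]}+u(1)+\lambda p+(1-\lambda)y-\max\{u(1),y\}\\
&=\lambda(v_{[2]}+p-y)+\min\{u(1),y\}\\
&\ge\lambda\big(v_{[2]}+p-y+\min\{u(1),y\}\big)\\
&\ge\lambda\min\{v_{[1]},\ v_{[2]}+p\}.
\end{aligned}$$

Summing over auctions, the expected revenue is at least $\lambda\big(Rev(\boldsymbol0)+\sum_i\Gamma_i(r_i)\big)$, and the best $\theta$ earns at least as much. Step 2 discards at most a $2/n$ fraction of the sum in (10). This proves the first claim.

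For $n>1/\varepsilon$ the ratio is at least $\lambda-\varepsilon$. For $n\le1/\varepsilon$, Proposition 3.2 finds the optimum in polynomial time. □

## 5 THE GENERAL CASE

In the general case of [17], bidder $i$ has a feature vector $\boldsymbol x_i^t$ in auction $t$. A linear predictor sets $c_i^t=\boldsymbol\omega\cdot\boldsymbol x_i^t$, subject to $\|\boldsymbol\omega\|\le\Lambda$ and to all coupons on the data being nonnegative. Theorem 4.7 has no analogue here. The proof uses the fact that the model permits negative payments.

**Theorem 5.1.** *For linear predictors with three bidders and any fixed $\Lambda>0$, it is NP-hard to distinguish optimal revenue $1$ from optimal revenue $0$. Hence no positive approximation ratio is achievable unless P = NP.*

*Proof.* We reduce from 3SAT. The predictor has a coordinate $\omega_0$ and a coordinate $\omega_l$ for each literal $l$. Choosing features amounts to choosing a linear form for each coupon. Create the following auctions, each of weight $1$.

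- One auction has values $(1,0,0)$ and coupons $(0,\omega_0,0)$. It earns at most $\omega_0$ and at most $1$, and it earns $1$ when $\omega_0=1$.
- Each variable, with literals $l$ and $\bar l$, has an auction with zero values and coupons $(\omega_l+\omega_{\bar l},\ \omega_l,\ \omega_{\bar l})$. It earns $-\min\{\omega_l,\omega_{\bar l}\}$.
- Each clause has an auction with zero values and coupons $(\omega_0,Y,Y)$, where $Y$ is the sum of $\omega_l$ over its distinct literals. It earns $-(\omega_0-Y)^+$.

Every coordinate appears as a coupon and is therefore nonnegative. If the formula is satisfiable, set $\omega_0$ and the true literals to $1$, and the false literals to $0$. The revenue is $1$, which is the maximum possible. Scaling the features up and $\boldsymbol\omega$ down meets the norm bound.

If the formula is unsatisfiable, fix any feasible $\boldsymbol\omega$. For each variable, make a literal with the larger coordinate true. Some clause is then false, and the auctions of its variables lose $Y$ in total. Together with the clause's own auction they lose $Y+(\omega_0-Y)^+\ge\omega_0$. The total revenue is thus at most $0$, which $\boldsymbol\omega=\boldsymbol0$ attains. □

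## 6 CONCLUSION

Without features, coupon design admits a constant-factor approximation but no approximation scheme unless P = NP. Even improving on the plain second-price auction is NP-hard when a 36% increase is available. The threshold is exactly $e/(e+1)$ in fringe markets of fixed width, and no positive ratio is possible with linear predictors.

For unrestricted data sets without features, the threshold lies between $\sqrt2-1$ and $e/(e+1)$, and below $0.7043$ under the UGC. Its exact value remains open.
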